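# A Short Proof for Optimal Stopping with Dynamic Variational Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the optimal stopping theorem of Engelage [4] for bounded payoffs in discrete time and time-consistent dynamic variational preferences that are continuous from below. All finite horizon assertions are read off from one telescoping identity. The infinite horizon follows by passing to the limit. Three statements of [4] fail as printed, and we prove them with corrections that we show to be necessary. Minimality of the optimal stopping time needs strict monotonicity, which follows from the attainment of worst-case distributions used in [4]. For an infinite horizon, the candidate stopping time must be finite. In the finite horizon minimax theorem, the penalty must be charged only up to the stopping time.

**Keywords:** Optimal Stopping, Dynamic Variational Preferences, Dynamic Convex Risk Measures, Snell Envelope, Minimax Theorem

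**JEL-Classification:** C61, C65, D81

## 1 Introduction

The owner of a house who receives offers one at a time must decide when to sell. The holder of an American option must decide when to exercise. With a known distribution of the payoff process $(X_t)$, such problems are solved by the *Snell envelope*, as in [11]. In [13] this solution is extended to agents with multiple priors, and in [4] to agents with *dynamic variational preferences* $(\pi_t)$, who evaluate a payoff by its smallest penalized expectation.

The main theorem of [4] (Theorem 4.1 there) concerns the recursion
$$U_T=X_T,\qquad U_t=\max\{X_t,\pi_t(U_{t+1})\}.$$
It says that $U$ is the smallest variational supermartingale above $X$, that $U$ is the value of the problem, and that the first meeting of $U$ and $X$ is the smallest optimal stopping time. Theorem 4.5 there is the infinite horizon version, and Theorem 4.2 is a minimax identity. The proofs construct a worst-case distribution by weak compactness and pasting, and derive an optional sampling theorem from it.

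Shorter routes are known. For a finite horizon, [3], [9] and [12] work directly with the functionals $\pi_t$. A complete proof along such lines treats four points in turn: minimality of $U$, the two inequalities between $U$ and the value, and minimality of the stopping time. The tools are backward induction on the stopping problem, as in [12], or stopped supermartingales and optional sampling, as in [8]. For an infinite horizon, the recent treatment in [7] uses maximizing sequences of stopping times and an auxiliary strict value. The papers [7], [8] and [12] also cover evaluations that are not cash invariant, to which our argument does not apply.

We replace these steps by one identity. For any bounded adapted process $W$ and bounded stopping time $\tau\ge t$,
$$W_t=\pi_t(X_\tau+R),\qquad R=(W_\tau-X_\tau)+\sum_{s=t}^{\tau-1}\big(W_s-\pi_s(W_{s+1})\big).$$
Its proof is a one-step computation that involves no optimization. The *regret* $R$ is non-negative if $W$ is a supermartingale above $X$. It vanishes if $W=U$ and $\tau$ is the first meeting time. All four points follow from these two observations.

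For the equality of $U$ and the value alone, backward induction is already brief. The saving lies in obtaining the whole theorem from a single computation, with no further induction. The same identity gives optimality for an infinite horizon, and it reduces the minimax theorem to the robust representation of one random variable. We use no compactness, pasting, directed families, or evaluations at random times.

The ingredients have precedents. The identity combines the Doob decomposition and optional stopping in one formula; for these tools see [6] and [11] in the linear case, and [4] and [9] in the nonlinear case. Bounding all stopping rules by the martingale part of the envelope is the idea of the dual method in [14], which is extended to monetary utilities in [9]. Reaching the infinite horizon through finite horizons is classical, and is done for $G$-expectations in [10].

Three assertions of [4] are false as printed, so we state at the outset how our results differ.¹

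1. Minimality of the stopping time needs a strict monotonicity condition, whose role is also emphasized in [12]. The condition holds if worst cases are attained by locally equivalent distributions. The proofs in [4] use this attainment, but it does not follow from the main assumption there. Our condition is necessary and sufficient.
2. For an infinite horizon the first meeting time can be infinite. It is optimal whenever it is finite, as is also shown in [7].
3. The minimax identity of [4] holds for all payoffs only in the case of multiple priors. It becomes true in general if the penalty is stopped along with the payoff, as in the continuous time game of [1].

The other assertions of Theorems 4.1 and 4.5 in [4] are proved as stated there.

Section 2 sets up the model and Section 3 states the identity. The theorems follow in Section 4, the counterexamples in Section 5, and concluding remarks in Section 6. All proofs are in the Appendix. The proof of the main theorem consists of Appendices A.2 and A.3, together with the short proof of locality in A.1.

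¹ Numbering and corrections refer to the discussion paper of August 2009. We have not compared the later journal version.

## 2 The Model

Let $T\in\{1,2,\dots\}\cup\{\infty\}$. Fix a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\mathbb P_0)$ with $\mathcal F_0$ trivial and $\mathcal F$ generated by the $\mathcal F_t$. Dates are always finite integers, and relations between random variables hold $\mathbb P_0$-a.s. We write $L^\infty$, $L^\infty_t$ and $L^\infty_\tau$ for the essentially bounded variables measurable with respect to $\mathcal F$, $\mathcal F_t$ and $\mathcal F_\tau$. The payoff process $(X_t)_{t\le T}$ is adapted, with $|X_t|\le c$ for a constant $c$.

### 2.1 Time-Consistent Dynamic Variational Preferences

Throughout we work in the setting of Assumption 2.4 and Remark 2.5 in [4].

**Assumption 2.1.** *The maps $\pi_t:L^\infty\to L^\infty_t$ have the following properties.*

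- **(M)** *Monotonicity: $Y\le Y'$ implies $\pi_t(Y)\le\pi_t(Y')$.*
- **(C)** *Cash invariance: $\pi_t(0)=0$, and $\pi_t(Y+H)=\pi_t(Y)+H$ for $H\in L^\infty_t$.*
- **(T)** *Time-consistency: $\pi_t\circ\pi_{t+1}=\pi_t$, and hence $\pi_t\circ\pi_s=\pi_t$ for $t\le s$.*

*They are concave. They are continuous from below: $Y_n\nearrow Y$ implies $\pi_t(Y_n)\nearrow\pi_t(Y)$. They are relevant: $\mathbb P_0[\pi_t(-\epsilon\mathbb I_A)<0]>0$ whenever $\epsilon>0$ and $\mathbb P_0[A]>0$.*

*As in [4], we take as given the robust representation from [5],*
$$\pi_t(Y)=\operatorname*{ess\,inf}_{\mathbb Q\in\mathcal M}\big(\mathbb E^{\mathbb Q}[Y|\mathcal F_t]+\alpha^{\min}_t(\mathbb Q)\big),\tag{1}$$
*where*
$$\alpha_t^{\min}(\mathbb Q)=\operatorname*{ess\,sup}_{Y\in L^\infty}\big(\pi_t(Y)-\mathbb E^{\mathbb Q}[Y|\mathcal F_t]\big).$$
*Here $\mathcal M$ consists of the distributions $\mathbb Q$ that are equivalent to $\mathbb P_0$ on each $\mathcal F_t$ and satisfy $\alpha_0^{\min}(\mathbb Q)<\infty$.*²

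² Such a $\mathbb Q$ is absolutely continuous on $\mathcal F$. If it charged a $\mathbb P_0$-null set $A$, the choice $Y=-n\mathbb I_A$ would give an infinite penalty.

We need two standard consequences.

**Lemma 2.2.**

- **(L)** *Locality: if $Y=Y'$ on $A\in\mathcal F_t$, then $\pi_t(Y)=\pi_t(Y')$ on $A$.*
- **(D)** *Dominated convergence: if $(Y_n)$ is uniformly bounded and $Y_n\to Y$ a.s., then $\pi_t(Y_n)\to\pi_t(Y)$ a.s.*

*Proof.* See Appendix A.1. □

The next condition is not a standing assumption. It is used only to show that no optimal stopping time is smaller than the one we construct.

**Definition 2.3.** *The preference is* strictly monotone *if, for all $s<T$, $Y\in L^\infty$ and $0\le H\in L^\infty_s$,*
$$\pi_0(Y+H)=\pi_0(Y)\quad\Longrightarrow\quad H=0.\tag{S}$$

**Lemma 2.4.** *Suppose that the infimum in (1) at $t=0$ is attained in $\mathcal M$ for all $Y\in L^\infty_s$ and $s<T$. Then (S) holds.*

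*Proof.* See Appendix A.1. □

This attainment is asserted in Remark 2.6(b) and Lemma A.3 of [4]. Thus (S) holds whenever the argument of [4] applies.

### 2.2 The Agent's Problem

Let $\mathcal T_t$ be the set of a.s. finite stopping times $\tau$ with $t\le\tau\le T$. In [4], finiteness is required under every $\mathbb Q\in\mathcal M$. This is the same condition. One direction is footnote 2. For the other, if $A$ is null for every $\mathbb Q\in\mathcal M$, then (1) gives $\pi_0(-\mathbb I_A)=0$, and relevance gives $\mathbb P_0[A]=0$.

**Definition 2.5.** (a) *The* value function *is*
$$V_t:=\operatorname*{ess\,sup}_{\tau\in\mathcal T_t}\pi_t(X_\tau).$$
*A stopping time $\tau\in\mathcal T_0$ is* optimal *if $\pi_0(X_\tau)=V_0$.*

(b) *For $T<\infty$, the* variational Snell envelope *is given by*
$$U_T:=X_T,\qquad U_t:=\max\{X_t,\pi_t(U_{t+1})\}\quad (t<T).\tag{2}$$

(c) *We set $\tau^*:=\inf\{t\ge0: V_t=X_t\}$, with $\inf\emptyset=\infty$.*

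By (M) and (C), both $U$ and $V$ are bounded by $c$.

## 3 Variational Supermartingales

**Definition 3.1.** *For a bounded adapted process $W$, put*
$$\Delta^W_s:=W_s-\pi_s(W_{s+1})=-\pi_s(W_{s+1}-W_s).$$
*We call $W$ a* variational supermartingale *if $\Delta_s^W\ge0$ for all $s<T$.*

**Remark 3.2.** In [4] a supermartingale need only be integrable under each $\mathbb Q\in\mathcal M$, with $\pi_s$ extended by formula (1). Our minimality statements cover this larger class. Indeed, the extension is monotone, so
$$\pi_s(W_{s+1}\wedge c)\le W_s\wedge c$$
for any such supermartingale $W$. If $W\ge X$, then $W\wedge c$ is a bounded supermartingale between $X$ and $W$. It therefore suffices to consider bounded ones.

**Proposition 3.3 (Regret Identity).** *Let $t\le N\le T$ be dates, let $(W_s)_{t\le s\le N}$ be bounded and adapted, and let $\tau$ be a stopping time with $t\le\tau\le N$. Then*
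$$W_t=\pi_t\Big(W_\tau+\sum_{s=t}^{\tau-1}\Delta^W_s\Big)=\pi_t\big(X_\tau+R^W_{t,\tau}\big),\tag{3}$$
*where*
$$R^W_{t,\tau}:=(W_\tau-X_\tau)+\sum_{s=t}^{\tau-1}\Delta_s^W .$$

*Proof.* See Appendix A.2. □

For $W=U$, the first term of the regret is the loss from stopping too early, and the sum is the loss from waiting too long. Identity (3) says that an agent who is reimbursed for both is indifferent among all stopping times.

## 4 Main Results

Assumption 2.1 is in force in all statements.

### 4.1 Finite Horizon

**Theorem 4.1.** *Let $T<\infty$.*

(a) *$U$ is the smallest variational supermartingale dominating $X$.*

(b) *$U_t=V_t$ for all $t\le T$. In particular, $\tau^*=\min\{t:U_t=X_t\}$.*

(c) *$\tau^*$ is optimal. If (S) holds, it is the smallest optimal stopping time.*

*Proof.* See Appendix A.3. □

Of Assumption 2.1, this proof uses only (M), (C) and (T).

For the minimax theorem, define the *stopped penalty*
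$$\alpha_{t,\tau}(\mathbb Q):=\operatorname*{ess\,sup}_{Y\in L^\infty_\tau}\big(\pi_t(Y)-\mathbb E^{\mathbb Q}[Y|\mathcal F_t]\big),\qquad \tau\in\mathcal T_t .$$
This is the minimal penalty for payoffs that are known at time $\tau$. It satisfies $0\le\alpha_{t,\tau}\le\alpha_{t,T}=\alpha_t^{\min}$.

**Theorem 4.2 (Minimax Theorem).** *Let $T<\infty$.*

(a) *For all $t\le T$,*
$$\begin{aligned}V_t&=\operatorname*{ess\,sup}_{\tau\in\mathcal T_t}\ \operatorname*{ess\,inf}_{\mathbb Q\in\mathcal M}\big(\mathbb E^{\mathbb Q}[X_\tau|\mathcal F_t]+\alpha_{t,\tau}(\mathbb Q)\big)\\&=\operatorname*{ess\,inf}_{\mathbb Q\in\mathcal M}\ \operatorname*{ess\,sup}_{\tau\in\mathcal T_t}\big(\mathbb E^{\mathbb Q}[X_\tau|\mathcal F_t]+\alpha_{t,\tau}(\mathbb Q)\big).\end{aligned}$$

(b) *The version in [4], with $\alpha_t^{\min}$ in place of $\alpha_{t,\tau}$, holds for all dates and all bounded payoff processes if and only if $\pi_0$ is positively homogeneous. In that case both penalties vanish on $\mathcal M$.*

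*Proof.* See Appendix A.4. □

With vanishing penalties, (a) is the minimax identity for multiple priors; see [13] and Section 6.5 of [6].

### 4.2 Infinite Horizon

**Theorem 4.3.** *Let $T=\infty$.*

(a) *$V$ is the smallest variational supermartingale dominating $X$.*

(b) *$V_t=\max\{X_t,\pi_t(V_{t+1})\}$ for all $t$.*

(c) *If $\tau^*$ is a.s. finite, it is optimal. If (S) holds, every optimal $\tau$ satisfies $\tau\ge\tau^*$. Hence, under (S), an optimal stopping time exists exactly when $\tau^*$ is a.s. finite, and $\tau^*$ is then the smallest one.*

(d) *Let $U^N$ be the envelope (2) for the horizon $N$. Then $U_t^N\nearrow V_t$ as $N\to\infty$, for every $t$.*

*Proof.* See Appendix A.5. □

## 5 Examples

We show that each of the three departures from [4] is needed.

### 5.1 Worst-Case Preferences

**Example 5.1.** Let $T=2$ and $\Omega=\{a,b\}$, with both states equally likely and revealed at time 1. Let $\pi_0(Y)=\min\{Y(a),Y(b)\}$, and let $\pi_1$ and $\pi_2$ be the identity. Assumption 2.1 holds: $\mathcal M$ consists of all distributions charging both states, and the penalty is zero. However, the infimum in (1) at $t=0$ is not attained for non-constant $Y$.

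Take $X_0=-1$, $X_1=0$ and $X_2=\mathbb I_{\{b\}}$. Then $U_1=\mathbb I_{\{b\}}$ and $U_0=0$, so $\tau^*=1+\mathbb I_{\{b\}}$. The smaller stopping time $\tau\equiv1$ is also optimal.

The same happens for every preference that violates (S).

**Proposition 5.2.** *If (S) fails, there is a bounded payoff process with an optimal stopping time $\tau$ such that $\mathbb P_0[\tau<\tau^*]>0$.*

*Proof.* See Appendix A.6. □

### 5.2 Dynamic Entropic Risk Measures

The entropic preference $\pi_t(Y)=-\ln\mathbb E^{\mathbb P_0}[e^{-Y}|\mathcal F_t]$ satisfies Assumption 2.1 and (S). Theorem 4.1 therefore applies in full. The other two corrections are needed even here.

**Example 5.3.** Let $T=1$, let $X_1$ equal $0$ or $\ln 9$ with probability $\frac12$ each, and put $X_0=\pi_0(X_1)=\ln\frac95$. Then $V_0=\ln\frac95$. Bounding a maximum below by an average, we get
$$\inf_{\mathbb Q\in\mathcal M}\Big(\max\{X_0,\mathbb E^{\mathbb Q}[X_1]\}+\alpha_0^{\min}(\mathbb Q)\Big)\ \ge\ \tfrac12X_0+\pi_0\big(\tfrac12X_1\big)=V_0+\tfrac12\ln\tfrac54 .$$
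So the minimax identity fails with the unstopped penalty. The lower bound is the utility of exercising half of the claim at each date. For the related use of randomized stopping times, see [2].

**Example 5.4.** Let $T=\infty$ and $X_t=1-\frac1{t+1}$. Then $V_t=1$ for all $t$, so $\tau^*=\infty$. Every finite $\tau$ has $X_\tau<1$ and hence $\pi_0(X_\tau)<1$. No stopping time is optimal.

## 6 Conclusions

For bounded payoffs in discrete time, the stopping theory for time-consistent variational preferences rests on identity (3). Monotonicity turns the identity into the Snell envelope theorem, and strict monotonicity into minimality of the stopping time. Concavity and continuity from below serve to pass to an infinite horizon. The robust representation is essential only for the finite horizon minimax theorem, where the penalty has to stop when the agent does.

## A Proofs

### A.1 Proofs of Lemmata 2.2 & 2.4

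*Proof of Lemma 2.2.* ad (L): With $H:=\|Y-Y'\|_\infty\mathbb I_{A^c}\in L_t^\infty$ we have $Y'-H\le Y\le Y'+H$. By (M) and (C), $|\pi_t(Y)-\pi_t(Y')|\le H$, and $H$ vanishes on $A$.

ad (D): Let $\delta_n:=\sup_{k\ge n}|Y_k-Y|$, so that $\delta_n\searrow0$. By (M) and concavity,
$$\pi_t(Y-\delta_n)\le\pi_t(Y_n)\le\pi_t(Y+\delta_n)\le2\pi_t(Y)-\pi_t(Y-\delta_n).$$
Both outer terms tend to $\pi_t(Y)$ by continuity from below. □

*Proof of Lemma 2.4.* Let $\mathbb Q\in\mathcal M$ attain the infimum for $\pi_s(Y)+H$. By (T), (C) and (1),
$$\pi_0(Y+H)=\mathbb E^{\mathbb Q}[\pi_s(Y)+H]+\alpha_0^{\min}(\mathbb Q)\ge\pi_0(Y)+\mathbb E^{\mathbb Q}[H].$$
If $\pi_0(Y+H)=\pi_0(Y)$, then $\mathbb E^{\mathbb Q}[H]=0$. Since $\mathbb Q$ is equivalent to $\mathbb P_0$ on $\mathcal F_s$, this gives $H=0$. □

### A.2 Proof of Proposition 3.3

For $t\le n\le N$ put
$$Y_n:=W_{\tau\wedge n}+\sum_{s=t}^{(\tau\wedge n)-1}\Delta_s^W\in L_n^\infty .$$
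For $n<N$ we have
$$Y_{n+1}=Y_n+\mathbb I_{\{\tau>n\}}\big(W_{n+1}-\pi_n(W_{n+1})\big),$$
so $\pi_n(Y_{n+1})=Y_n$ by (C) and (L). By (T), $\pi_t(Y_n)$ does not depend on $n$. Hence $\pi_t(Y_N)=\pi_t(Y_t)=W_t$, which is (3). □

### A.3 Proof of Theorem 4.1

Let $W$ be a variational supermartingale dominating $X$. By Remark 3.2 we may take it bounded. For every $\tau\in\mathcal T_t$ we have $R^W_{t,\tau}\ge0$, so (3) and (M) give $W_t\ge\pi_t(X_\tau)$. Thus $W_t\ge V_t$.

Let $\sigma:=\min\{s\ge t:U_s=X_s\}$. By (2), $U_s>X_s$ forces $\Delta^U_s=0$. So $R^U_{t,\sigma}=0$, and (3) gives
$$U_t=\pi_t(X_\sigma)\le V_t\le W_t .$$
By (2), $U$ is itself a variational supermartingale dominating $X$, so this chain proves (a). Taking $W=U$ proves (b) and, for $t=0$, the optimality of $\tau^*$.

Now assume (S) and let $\tau$ be optimal. With $R:=R^U_{0,\tau}\ge0$, identity (3) reads $\pi_0(X_\tau+R)=\pi_0(X_\tau)$. Since $U_T=X_T$,
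$$R=\sum_{s<T}\big(\mathbb I_{\{\tau=s\}}(U_s-X_s)+\mathbb I_{\{\tau>s\}}\Delta_s^U\big)\in L^\infty_{T-1}.$$
By (S), $R=0$. Hence $U_\tau=X_\tau$, and so $\tau\ge\tau^*$. □

### A.4 Proof of Theorem 4.2

ad (a): Write $J(\tau,\mathbb Q):=\mathbb E^{\mathbb Q}[X_\tau|\mathcal F_t]+\alpha_{t,\tau}(\mathbb Q)$. Since $X_\tau\in L_\tau^\infty$,
$$\pi_t(X_\tau)\le J(\tau,\mathbb Q)\le\mathbb E^{\mathbb Q}[X_\tau|\mathcal F_t]+\alpha_t^{\min}(\mathbb Q).$$
By (1), $\operatorname{ess\,inf}_{\mathbb Q}J(\tau,\mathbb Q)=\pi_t(X_\tau)$, which gives the first equality. A sup-inf never exceeds the corresponding inf-sup, so it remains to bound the inf-sup by $V_t$.

Put $Z:=X_T+\sum_{s=t}^{T-1}\Delta_s^U$. By (3) and Theorem 4.1, $\pi_t(Z)=U_t=V_t$. In view of (1), it suffices to show that
$$J(\tau,\mathbb Q)\le\mathbb E^{\mathbb Q}[Z|\mathcal F_t]+\alpha_t^{\min}(\mathbb Q)\qquad\text{for all }\tau\in\mathcal T_t,\ \mathbb Q\in\mathcal M.\tag{4}$$

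Fix $\tau$ and $Y\in L_\tau^\infty$, and set $W_s:=\pi_s(Y)+U_s-U_{s\wedge\tau}$ for $t\le s\le T$. On $\{\tau\le s\}$, $Y$ agrees with an $\mathcal F_s$-measurable variable, so $\pi_s(Y)=\pi_{s+1}(Y)=Y$ there by (L) and (C). Consequently
$$W_{s+1}-W_s=\begin{cases}\pi_{s+1}(Y)-\pi_s(Y)&\text{on }\{\tau>s\},\\ U_{s+1}-U_s&\text{on }\{\tau\le s\}.\end{cases}$$
By (L), (C) and (T), $\Delta^W_s=\mathbb I_{\{\tau\le s\}}\Delta_s^U$. Apply (3) to $W$ and the constant stopping time $T$. Using $U_\tau\ge X_\tau$ and $\Delta^U_s\ge0$, and then (1), we obtain
$$\begin{aligned}\pi_t(Y)&=\pi_t\Big(Y+X_T-U_\tau+\sum_{s=\tau}^{T-1}\Delta^U_s\Big)\\&\le\pi_t(Y-X_\tau+Z)\\&\le\mathbb E^{\mathbb Q}[Y-X_\tau+Z|\mathcal F_t]+\alpha_t^{\min}(\mathbb Q).\end{aligned}$$
Subtracting $\mathbb E^{\mathbb Q}[Y-X_\tau|\mathcal F_t]$ and taking the essential supremum over $Y$ gives (4).

ad (b): Let $\pi_0$ be positively homogeneous and let $\mathbb Q\in\mathcal M$. Scaling $Y$ shows that the finite number $\alpha_0^{\min}(\mathbb Q)$ is zero. For $Y\in L^\infty$ and $A\in\mathcal F_t$, the variable $G:=\mathbb I_A(Y-\pi_t(Y))$ satisfies $\pi_t(G)=0$. Hence $\mathbb E^{\mathbb Q}[G]\ge\pi_0(G)=0$. As $A$ is arbitrary, $\mathbb E^{\mathbb Q}[Y|\mathcal F_t]\ge\pi_t(Y)$. So $\alpha_t^{\min}(\mathbb Q)=\alpha_{t,\tau}(\mathbb Q)=0$, and (a) applies.

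Conversely, suppose the identity with $\alpha_0^{\min}$ holds for all payoff processes. Given $Y\in L^\infty$, take $X_s:=\pi_s(Y)$. Then $U=X$ by (T), so $V_0=\pi_0(Y)$. For $\lambda\in(0,1)$, the stopping times $0$ and $T$ give
$$\sup_{\tau\in\mathcal T_0}\mathbb E^{\mathbb Q}[X_\tau]\ge(1-\lambda)\pi_0(Y)+\mathbb E^{\mathbb Q}[\lambda Y].$$
Adding $\alpha_0^{\min}(\mathbb Q)$ and taking the infimum over $\mathbb Q$ yields
$$\pi_0(Y)\ge(1-\lambda)\pi_0(Y)+\pi_0(\lambda Y).$$
Thus $\pi_0(\lambda Y)\le\lambda\pi_0(Y)$, and concavity gives equality. For $\lambda>1$, apply this equality to $\lambda Y$ with the factor $1/\lambda$. □

### A.5 Proof of Theorem 4.3

ad (d): By Theorem 4.1(b), $U_t^N=\operatorname{ess\,sup}_{t\le\tau\le N}\pi_t(X_\tau)$. This increases in $N$ and is at most $V_t$. For $\tau\in\mathcal T_t$, (D) gives
$$\pi_t(X_\tau)=\lim_N\pi_t(X_{\tau\wedge N})\le\lim_NU_t^N .$$
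Hence the limit is $V_t$.

ad (b): Let $N\to\infty$ in (2), using (d) and (D).

ad (a): By (b), $V$ is a variational supermartingale dominating $X$. Any other one dominates each $U^N$ by Theorem 4.1(a), and hence dominates $V$.

ad (c): By (b), $\Delta_s^V=0$ on $\{s<\tau^*\}$. If $\tau^*$ is a.s. finite, (3) and (D) give
$$V_0=\pi_0(V_{\tau^*\wedge N})\longrightarrow\pi_0(V_{\tau^*})=\pi_0(X_{\tau^*}).$$
Now assume (S) and let $\tau$ be optimal. Fix $s$ and put $H:=\mathbb I_{\{\tau=s\}}(V_s-X_s)\ge0$. For $N\ge s$ we have $R^V_{0,\tau\wedge N}\ge H$. By (3), (M) and (D),
$$V_0\ge\pi_0(X_{\tau\wedge N}+H)\longrightarrow\pi_0(X_\tau+H)\ge\pi_0(X_\tau)=V_0 .$$
By (S), $H=0$. As $s$ is arbitrary, $V_\tau=X_\tau$, and so $\tau\ge\tau^*$. □

### A.6 Proof of Proposition 5.2

Let $s$, $Y$ and $H\ne0$ violate (S). By (T) and (C) we may replace $Y$ by $\pi_s(Y)$, and so assume $Y\in L_s^\infty$. Define
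$$X_r:=-\|Y\|_\infty-1\quad(r<s),\qquad X_s:=Y,\qquad X_r:=Y+H\quad(r>s).$$
No payoff exceeds $Y+H$, and stopping at $s+1$ yields $Y+H$. Hence $V_r=\pi_r(Y+H)$ for $r\le s+1$. This gives $V_r>X_r$ for $r<s$, as well as $V_s=X_s+H$ and $V_{s+1}=X_{s+1}$. Therefore $\tau^*=s+\mathbb I_{\{H>0\}}$. The constant time $s$ is optimal, because $\pi_0(Y)=\pi_0(Y+H)=V_0$, and it is smaller than $\tau^*$ on $\{H>0\}$. □
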